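\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Hm}{\mathcal H}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Flat minimum selection by sublevel sets]{Flat minimum selection under noise of machine learning type\\{\small A short proof by sublevel sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
If the noise variance in continuous time stochastic gradient descent (SGD) is proportional to the objective function, a negative power of that function is an invariant density. Wojtowytsch showed that at a critical noise level, the invariant distributions converge to an explicit measure on the manifold of minimizers.

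We give a short proof which uses only calculus and dominated convergence: the invariant distribution is an average of uniform distributions on sublevel sets, and parallel slices of a low sublevel set are asymptotically ellipsoids. No regularity of the set of minimizers is assumed. The proof also shows that the limit is the same as for homogeneous noise, which corrects a comparison made in the original article.
\end{abstract}

\maketitle

\section{Introduction}

An overparametrized model can fit its training data in many ways. The objective function $f:\R^m\to[0,\infty)$ then vanishes on a set $N$ of some dimension $n<m$, and one would like to know which parts of $N$ are favoured by stochastic gradient descent (SGD). Since mini-batch gradients are exact where all data are fitted, the noise in SGD dies out on $N$. A simple continuous time model with this feature is
\begin{equation}\label{eq sde}
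\mathrm d\theta_t=-\nabla f(\theta_t)\dd t+\sqrt{2\eta\sigma f(\theta_t)}\dd B_t,
\end{equation}
where $\eta$ is the learning rate and $\sigma$ the noise intensity. Its stationary Fokker--Planck equation is solved by $f^\alpha$ with $\alpha=-1-\frac1{\eta\sigma}$.

Let $k=m-n$. The main theorem of Wojtowytsch \cite[Theorem 2.11]{W} concerns the threshold $\alpha=-k/2$, at which $f^\alpha$ ceases to be integrable near $N$. It states that as $\alpha\searrow-k/2$, the normalized measures $f^\alpha\dd\theta$ converge to a measure on $N$ with density proportional to
\begin{equation}\label{eq sphere}
\int_{S^{k-1}}\big(\nu^T\Lambda(\theta)\,\nu\big)^{-k/2}\dd\Hm^{k-1}(\nu),
\end{equation}
where $\Lambda(\theta)$ is the diagonal matrix of the $k$ non-zero eigenvalues of $D^2f(\theta)$.

We derive this theorem from two observations.
\begin{enumerate}
\item The function $f^\alpha$ is a superposition of the indicator functions of the sets $\{f<t\}$. At the threshold, all the weight moves to $t=0$.
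\item Near a point of $N$, the set $\{f<t\}$ can be measured by slicing it along \emph{parallel} $k$-planes, which need not be normal to $N$. After magnification by $t^{-1/2}$, a slice through a minimizer converges to an ellipsoid.
\end{enumerate}

This also explains \eqref{eq sphere}: up to a constant, it is the volume of an ellipsoid in polar coordinates. It is therefore a constant multiple of $\det\Lambda(\theta)^{-1/2}$, the weight which arises for homogeneous noise. The two notions of flatness in \cite{W} thus coincide.

Section \ref{section results} contains the statements, and Section \ref{section conclusion} a summary and open questions. The complete proof of the main theorem is in Appendix \ref{appendix main}. Appendix \ref{appendix other} treats other noise models and is not needed for it.

\subsection{Context}

Power law invariant densities for SGD appear in \cite{MZLU,W}. The proof of the limit theorem in \cite[Appendix C]{W} begins with a separate integrability lemma and extracts a subsequential limit by Prokhorov's theorem. It then flattens $N$ by a $C^2$-diffeomorphism, freezes the Hessian on small balls, evaluates an iterated limit in the exponent and the radius, and identifies the measure by a density theorem of Marstrand. We know of no other published proof for $C^2$ objective functions.

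The closest classical result is Hwang's theorem \cite{Hw} on the Gibbs densities $c\,e^{-f/\eta}$. Its proof, and the refinements in \cite{HRS,MSKH}, rest on the tubular neighbourhood theorem and the volume element in normal coordinates. That method can be adapted to $f^\alpha$ if $N$ is smooth enough. De Bortoli and Desolneux \cite{DD} use the coarea formula instead, for potentials which are given as a power of the norm of a smooth map. For stratified sets of minimizers, see \cite{I}.

Our argument dispenses with all of these tools. Its only change of variables near $N$ is a translation and dilation of each slice, and the integrand in this step is bounded. There are no Jacobian errors to control, no subsequences and no iterated limits. Integrability and convergence are read off from a single formula. Avoiding normal coordinates also matters for the validity of the proof: under the hypotheses of the theorem, $N$ may admit neither a normal tubular neighbourhood nor a $C^2$-flattening (Example \ref{example rough}).

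The ingredients themselves are classical. The relation between powers of $f$, Laplace integrals and volumes of sublevel sets is standard in singularity theory and singular learning theory \cite{AGV,Wa}, where $f$ is analytic; see \cite{L} for a recent application of that theory to Langevin dynamics. Centering each slice at its critical point is the usual first step in the method of stationary phase with parameters \cite[Section 7.7]{Ho}. A determinant identity similar to \eqref{eq det} is \cite[Lemma A.1]{DD}. The value of \eqref{eq sphere} is known in statistics as the normalizing constant of the angular central Gaussian distribution \cite{T}.

\subsection{Notation and conventions}

Throughout, $0\leq n<m$ and $k=m-n$. We write $|U|$ for Lebesgue measure, $\Hm^n$ for Hausdorff measure and $\omega_k$ for the volume of the unit ball in $\R^k$. For $n=0$, the space $\R^n$ is a point of mass one and $\Hm^0$ is counting measure. Weak convergence is tested against the bounded continuous functions $C_b(\R^m)$, so it implies convergence as Radon measures. For $\alpha<0$ we set $0^\alpha=\infty$. All references to \cite{W} are to the arXiv version.

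For a positive definite $k\times k$ matrix $A$, let $E(A)$ be the volume of the ellipsoid $\{z\in\R^k:\frac12z^TAz<1\}$. A linear substitution and polar coordinates give, respectively,
\begin{equation}\label{eq ellipsoid}
E(A)=\frac{2^{k/2}\,\omega_k}{\sqrt{\det A}}
\qquad\text{and}\qquad
E(A)=\frac{2^{k/2}}k\int_{S^{k-1}}\big(\nu^TA\nu\big)^{-k/2}\dd\Hm^{k-1}(\nu).
\end{equation}

\section{Continuous time SGD at the critical noise level}\label{section results}

\subsection{Invariant distributions}

As in \cite[Sections 2.3 and 2.4]{W}, an invariant distribution is given by a probability density $\rho$ which solves $\eta\sigma\,\Delta(f\rho)+\dv(\rho\nabla f)=0$ in the very weak sense. The factor $2$ in \eqref{eq sde} is chosen to produce this equation. In terms of $\alpha=-1-\frac1{\eta\sigma}$, it reads
\begin{equation}\label{eq stationary}
\int_{\R^m}\big(f\,\Delta\psi+(1+\alpha)\,\nabla f\cdot\nabla\psi\big)\,\rho\dd\theta=0\qquad\forall\ \psi\in C_c^2(\R^m).
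\end{equation}
Positive noise levels correspond to $\alpha<-1$, but we allow any $\alpha<0$ in \eqref{eq stationary}.

\subsection{Flat minimum selection}

The following is \cite[Theorem 2.11]{W}, with a weaker first hypothesis and an additional formula for the limit.

\begin{theorem}\label{theorem main}
Let $f\in C^2(\R^m,[0,\infty))$ and $N=\{f=0\}$. Suppose that
\begin{enumerate}
\item $\Hm^n(N)>0$, as is the case if $N$ is an $n$-dimensional manifold,
\item the rank of $D^2f$ equals $k=m-n$ at every point of $N$, and
\item $f(\theta)\geq c_1|\theta|^\gamma$ for $|\theta|\geq R$, where $c_1,R>0$ and $\gamma>2m/k$.
\end{enumerate}
For every $\alpha\in(-\frac k2,-\frac m\gamma)$, the function $f^\alpha$ is integrable, and $\rho_\alpha=f^\alpha/\int_{\R^m}f^\alpha\dd\theta$ is the density of an invariant distribution $\pi_\alpha$. As $\alpha\searrow-\frac k2$, the measures $\pi_\alpha$ converge weakly to a probability measure $\pi^*$ with $\pi^*(\R^m\setminus N)=0$. This measure has a density with respect to $\Hm^n|_N$, proportional to
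\begin{equation}\label{eq density}
\int_{S^{k-1}}\big(\nu^T\Lambda(\theta)\,\nu\big)^{-k/2}\dd\Hm^{k-1}(\nu)=\frac{k\,\omega_k}{\sqrt{\det\Lambda(\theta)}},
\end{equation}
where $\Lambda(\theta)$ is the diagonal matrix of the non-zero eigenvalues of $D^2f(\theta)$.
\end{theorem}

The geometric part of the proof does not involve $\alpha$. For $\phi\in C_b(\R^m)$ and $t>0$, set
\[
V_\phi(t)=\int_{\{f<t\}}\phi\dd\theta,\qquad\text{and let}\qquad\mu=E(\Lambda)\cdot\Hm^n|_N.
\]

\begin{lemma}\label{lemma slices}
Let $f\in C^2(\R^m,[0,\infty))$ tend to infinity as $|\theta|\to\infty$, and let $D^2f$ have rank $k$ on $N=\{f=0\}$. Then $\mu$ is finite and
\[
\lim_{t\searrow0}\,t^{-k/2}\,V_\phi(t)=\int_N\phi\dd\mu\qquad\forall\ \phi\in C_b(\R^m).
\]
\end{lemma}

Both statements are proved in Appendix \ref{appendix main}, with $\pi^*=\mu/\mu(N)$. The next example and remark concern the scope of the theorem and are not used in its proof.

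\begin{example}\label{example rough}
On $\R^4$, let $u(\theta)=\theta_2-|\theta|^{3/2}$ and
\[
f(\theta)=u(\theta)^2+\theta_3^2+\theta_4^2=\theta_2^2+\theta_3^2+\theta_4^2-2\theta_2|\theta|^{3/2}+|\theta|^3.
\]
The last two terms are smooth away from the origin and homogeneous of degree greater than $2$, so $f\in C^2$. On the plane $\theta_3=\theta_4=0$, the $C^1$-function $u$ is concave and somewhere positive, so its gradient does not vanish on its zero set $N$. Hence $N$ is a compact $C^1$-curve, along which $D^2f=2(\nabla u\,\nabla u^T+e_3e_3^T+e_4e_4^T)$ has rank $3$. Theorem \ref{theorem main} applies with $\gamma=3>8/3$.

For $0<s<1/2$ and $\theta\in N\setminus\{0\}$ close to the origin, we have
\[
|\theta-se_2|^2=s^2+|\theta|^2-2s|\theta|^{3/2}<s^2.
\]
The points of $N$ nearest to $se_2$ are therefore neither $0$ nor $e_2$, so they lie off the $\theta_2$-axis and come in mirror pairs. Thus $N$ has no normal tubular neighbourhood. In particular, it is not a $C^2$-submanifold.
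\end{example}

\begin{remark}
Invariance has to be understood in the sense of \eqref{eq stationary}, since the hypotheses allow solutions of \eqref{eq sde} to explode. Take $f=|\theta|^2+|\theta|^4$ on $\R^4$ and $\eta\sigma=4$, so that $\alpha=-5/4$. The diffusion $r=|\theta_t|$ has scale density $r^{-3}f^{1/4}$ and speed density proportional to $r^3f^{-5/4}$. Both are integrable at infinity, so by Feller's test \cite[Section 5.5]{KS}, infinity is reached in finite time with positive probability.
\end{remark}

\subsection{Comparison with other noise models}

\begin{remark}\label{remark same}
According to \cite[Remark 2.13]{W}, the spherical integral \eqref{eq sphere} and $\det\Lambda^{-1/2}$ define different notions of flatness if $k\geq2$. By \eqref{eq density}, they agree up to a constant for every $k$. For $k=2$, the identity is
\[
\frac1{2\pi}\int_0^{2\pi}\frac{\mathrm d\varphi}{\lambda_1\cos^2\varphi+\lambda_2\sin^2\varphi}=\frac1{\sqrt{\lambda_1\lambda_2}}.
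\]
The elliptic integral and the arithmetic-geometric mean in that remark arise from using the exponent $-1/2$ in place of $-k/2=-1$. The statement of \cite[Theorem 2.11]{W} is not affected.
\end{remark}

In fact, all densities which are decreasing functions of $f$ select the same minima.

\begin{corollary}\label{corollary monotone}
Let $f$ be as in Lemma \ref{lemma slices}, with $\Hm^n(N)>0$. Let $\pi_j$ be probability measures with densities $F_j\circ f$ such that
\begin{enumerate}
\item $F_j:(0,\infty)\to[0,\infty)$ is non-increasing and right-continuous, and
\item $\pi_j(\{f\geq\delta\})\to0$ as $j\to\infty$ for every $\delta>0$.
\end{enumerate}
Then $\pi_j$ converges weakly to $\mu/\mu(N)$. If $f$ grows at least like a positive power of $|\theta|$, this applies to the normalizations of $e^{-\beta f}$ and of $(a+f)^{-\beta}$, for fixed $a>0$ and $\beta\to\infty$.
\end{corollary}

The first family gives Hwang's limit \cite{Hw} in the form of \cite[Theorem 2.12]{W}. The second gives the underparametrized case \cite[Theorem 2.15]{W}, under the rank condition which is implicit there. The proof is in Appendix \ref{appendix other}.

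\section{Conclusion}\label{section conclusion}

For the isotropic model \eqref{eq sde}, we have seen that
\begin{enumerate}
\item minimum selection at the critical noise level follows from the volume of low sublevel sets, which can be computed along parallel slices, and
\item the scaling of the noise determines the noise level at which the invariant distributions collapse onto $N$, but the limit is the same as for homogeneous noise.
\end{enumerate}
By Corollary \ref{corollary monotone}, a different notion of flatness can only come from invariant densities which are not decreasing functions of $f$. Anisotropic noise is a natural candidate. We have not addressed whether the law of $\theta_t$ approaches $\pi_\alpha$ for large times, nor which minimizers are reached below the critical noise level.

\appendix

\section{Proof of Theorem \ref{theorem main}: Flat minimum selection}\label{appendix main}

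We first measure the sublevel sets.

\begin{proof}[Proof of Lemma \ref{lemma slices}]
{\bf Step 1: Localization.} At a point $p\in N$, the gradient vanishes and the Hessian is positive semi-definite of rank $k$. Choose orthonormal coordinates $\theta=(x,y)\in\R^n\times\R^k$ in which $D_y^2f(p)$ is positive definite. The implicit function theorem, applied to $\nabla_yf$, yields a product of open balls $X\times Y\ni p$, a $C^1$-map $g:X\to Y$ with bounded derivative and $c>0$ such that on $X\times Y$
\[
D_y^2f\geq2c\,I_k,\qquad\nabla_yf(x,y)=0\iff y=g(x).
\]
Thus $N\cap(X\times Y)$ is the graph of $g$ over $X_0=\{x\in X:f(x,g(x))=0\}$.

Finitely many such products cover the compact set $N$, and $\det\Lambda$ is continuous and positive on $N$, so $\mu$ is finite. Every neighbourhood of $N$ contains $\{f<t\}$ for small $t$. By a partition of unity, we may therefore assume that $\phi\in C_c(X\times Y)$.

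{\bf Step 2: Slicing.} Fubini's theorem and the substitution $y=g(x)+\sqrt t\,z$ give
\[
t^{-k/2}\,V_\phi(t)=\int_X\int_{\R^k}\big(\phi\,1_{\{f<t\}}\big)\big(x,g(x)+\sqrt t\,z\big)\dd z\dd x.
\]
Whenever $y\in Y$, Taylor's theorem provides a point $\xi$ between $g(x)$ and $y$ with
\[
\frac{f(x,y)}t=\frac{f(x,g(x))}t+\frac12\,z^TD_y^2f(x,\xi)\,z\ \geq\ c\,|z|^2.
\]
Hence the integrand is dominated by $\|\phi\|_\infty1_{\{c|z|^2<1\}}$. As $t\to0$, the quotient $f(x,y)/t$ tends to infinity if $x\notin X_0$, and to $\frac12z^TA(x)z$ if $x\in X_0$, where $A(x)=D_y^2f(x,g(x))$. Since the boundary of an ellipsoid is a null set, dominated convergence yields
\begin{equation}\label{eq slices}
\lim_{t\searrow0}\,t^{-k/2}\,V_\phi(t)=\int_{X_0}\phi(x,g(x))\,E(A(x))\dd x.
\end{equation}

{\bf Step 3: The area element.} Fix $x\in X_0$ and write $A=A(x)$, $H=D^2f(x,g(x))$, $G=Dg(x)$ and $B=(-G\ \ I_k)$. Differentiating $\nabla_yf(x,g(x))=0$ shows that the last $k$ rows of $H$ are $AB$. As $H$ has rank $k$, it follows that $\ker H=\ker B$. This kernel contains $v-(0,Bv)$ for every $v\in\R^m$, so $v^THv=(Bv)^TA(Bv)$, i.e.\ $H=B^TAB$. Products $PQ$ and $QP$ have the same non-zero eigenvalues with multiplicity, whence
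\begin{equation}\label{eq det}
\det\Lambda=\det(ABB^T)=\det A\,\det(I_k+GG^T)=\det A\,\det(I_n+G^TG).
\end{equation}
By \eqref{eq ellipsoid}, this means that $E(A)=E(\Lambda)\sqrt{\det(I_n+G^TG)}$. The square root is the area element of the graph of $g$, so the right hand side of \eqref{eq slices} is $\int_N\phi\dd\mu$.
\end{proof}

It remains to average over the level $t$.

\begin{proof}[Proof of Theorem \ref{theorem main}]
{\bf Integrability and convergence.} Let $\eps=\alpha+\frac k2>0$ and $v_\phi(t)=t^{-k/2}V_\phi(t)$, where $0\leq\phi\in C_b(\R^m)$. We integrate the identity $f^\alpha=|\alpha|\int_0^\infty t^{\alpha-1}1_{\{f<t\}}\dd t$ against $\phi$ and substitute $s=t^\eps$ for $t<1$:
\[
\frac\eps{|\alpha|}\int_{\R^m}\phi\,f^\alpha\dd\theta=\int_0^1v_\phi\big(s^{1/\eps}\big)\dd s+\eps\int_1^\infty t^{\alpha-1}\,V_\phi(t)\dd t.
\]
By Lemma \ref{lemma slices}, $v_\phi$ is bounded on $(0,1]$. By the growth condition, $V_\phi(t)\leq Ct^{m/\gamma}$ for $t\geq1$, so the last term is at most $C\eps/|\alpha+\frac m\gamma|$. Taking $\phi=1$, we see that $f^\alpha$ is integrable.

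Now let $\eps\to0$. The last term tends to zero because $\frac k2>\frac m\gamma$. Since $s^{1/\eps}\to0$ for $0<s<1$, the first term tends to $\int_N\phi\dd\mu$ by Lemma \ref{lemma slices} and dominated convergence. We divide by the same limit for $\phi=1$, which is $\mu(N)\in(0,\infty)$, and obtain
\[
\int_{\R^m}\phi\dd\pi_\alpha\ \longrightarrow\ \frac1{\mu(N)}\int_N\phi\dd\mu.
\]
By linearity, this holds for all $\phi\in C_b(\R^m)$. The density $E(\Lambda)$ of $\mu$ is $2^{k/2}/k$ times either side of \eqref{eq density}, by \eqref{eq ellipsoid}.

{\bf Invariance.} For $\psi\in C_c^2(\R^m)$ and $0<\delta<1$, we have
\[
0=\int_{\R^m}\dv\big((f+\delta)^{1+\alpha}\,\nabla\psi\big)\dd\theta=\int_{\R^m}\big((f+\delta)\,\Delta\psi+(1+\alpha)\,\nabla f\cdot\nabla\psi\big)\,(f+\delta)^\alpha\dd\theta.
\]
The integrand is dominated by a multiple of $f^\alpha$. Letting $\delta\to0$ gives \eqref{eq stationary} for $\rho_\alpha$.
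\end{proof}

\section{Proof of Corollary \ref{corollary monotone}: Other noise models}\label{appendix other}

\begin{proof}
{\bf Step 1: Convergence.} By Lemma \ref{lemma slices}, $V_1(t)\to0$ as $t\to0$, and in particular $|N|=0$. Since $F_j\circ f$ is integrable, $F_j$ vanishes at infinity. Thus $F_j(u)=\kappa_j((u,\infty))$ for a Lebesgue--Stieltjes measure $\kappa_j$ on $(0,\infty)$, and by Fubini's theorem
\[
\int_{\R^m}h\dd\pi_j=\int_0^\infty\int_{\{f<t\}}h\dd\theta\dd\kappa_j(t)
\]
for every bounded measurable function $h$.

After subtracting a constant, it suffices to show that $\int\phi\dd\pi_j\to0$ for $\phi\in C_b(\R^m)$ with $\int_N\phi\dd\mu=0$. Given $\eps>0$, Lemma \ref{lemma slices} and $\mu(N)>0$ provide $t_0>0$ such that $|V_\phi|\leq\eps V_1$ on $(0,t_0]$. Choose $\delta>0$ with $V_1(\delta)\leq\frac12V_1(t_0)$. For $t>t_0$, we then have $V_1(t)\leq2\,|\{\delta\leq f<t\}|$, so
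\[
|V_\phi(t)|\leq\eps\,V_1(t)+2\|\phi\|_\infty\,\big|\{\delta\leq f<t\}\big|\qquad\forall\ t>0.
\]
Integration against $\kappa_j$ gives $|\int\phi\dd\pi_j|\leq\eps+2\|\phi\|_\infty\,\pi_j(\{f\geq\delta\})$. We let $j\to\infty$ and then $\eps\to0$.

{\bf Step 2: The two families.} Both have the form $F(f)^\beta$, where $F(u)=e^{-u}$ or $F(u)=(a+u)^{-1}$ is positive and strictly decreasing. By the growth assumption, $F(f)^b$ is integrable for some $b>0$. For $\beta\geq b$,
\[
\frac{\int_{\{f\geq\delta\}}F(f)^\beta\dd\theta}{\int_{\R^m}F(f)^\beta\dd\theta}\leq\frac{F(\delta)^{\beta-b}\int_{\R^m}F(f)^b\dd\theta}{F(\delta/2)^\beta\,V_1(\delta/2)},
\]
which tends to zero as $\beta\to\infty$ since $F(\delta)<F(\delta/2)$.
\end{proof}

\end{document}
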